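# Sharp convergence theorems for Newton-like-iterative methods near the threshold of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**: The affine invariant convergence theorems of Wu for Newton-like-iterative methods require $q=\omega_2+\nu\omega_1<1$, where $\nu$ bounds the forcing terms $\nu_k$ and $\omega_1,\omega_2$ measure the approximate Jacobian. They give a radius of order $1-q$. Both the condition and the radius are improved here. Put $q_k=\omega_2+\nu_k\omega_1$ and $\Pi_k=q_0\cdots q_{k-1}$. Under the same Lipschitz conditions, and with $\inf q_k>0$, it suffices that $\sum\Pi_k<\infty$. Suppose next that the second derivative is Lipschitz continuous, the dimension is at least two, $\omega_2\in(0,1)$ is fixed and $\omega_1=1+\omega_2$. Then the optimal radius has order $\rho^{-1}(1-q)$, where $\rho$ is the modulus of smoothness of the dual norm. For the Euclidean norm this order is $\sqrt{1-q}$. In the same setting, a forcing sequence with $q_k\le1$ guarantees local convergence if and only if $\sum\rho(\Pi_k)<\infty$.

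**Key words**: nonlinear equations; Newton-like-iterative methods; inexact Newton-like methods; forcing sequence; radius of convergence; modulus of smoothness; affine invariant

## 1 Introduction

Consider a system of nonlinear equations

$$f(x)=0,\qquad f:D\subseteq R^N\to R^N, \tag{1}$$

and a solution $x^*$ at which $f'(x^*)$ is invertible. A Newton-like method chooses invertible approximations $A_k$ to the Jacobian and computes

$$x_{k+1}=x_k+s_k,\qquad A_ks_k=-f(x_k),\qquad k=0,1,\cdots. \tag{2}$$

When the linear system is treated by finitely many sweeps of an inner iteration, one obtains a Newton-like-iterative method[1-4]. Ypma[3] analysed these methods through the theory of inexact Newton methods[5-6]. Wu[4] obtained simpler conditions by viewing them as inexact Newton-like methods[7-8], in which the step only satisfies

$$\|s_k+A_k^{-1}f(x_k)\|\le\nu_k\|A_k^{-1}f(x_k)\|. \tag{3}$$

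The matrices are subject to

$$\|A_k^{-1}J(x_k)\|\le\omega_1,\qquad \|A_k^{-1}J(x_k)-I\|\le\omega_2<1, \tag{4}$$

where $J(x)=f'(x)$ (case I) or $J(x)=f'(x^*)$ (case II). We may assume $1-\omega_2\le\omega_1\le1+\omega_2$. The value $\omega_1=1+\omega_2$ means that only the second inequality is imposed.

Theorems 4.1 and 4.2 of Ref.[4] cover cases I and II respectively. They assume $\nu_k\le\nu<1$ and $q=\omega_2+\nu\omega_1<1$, and their radii shrink like $1-q$. Chen and Li[8] and Ferreira and Gonçalves[9] treat more general majorant conditions, and for Newton's method they recover the optimal radius of Ref.[10]. They keep the uniform bound on the forcing terms, however, and even for analytic $f$ the radius in Ref.[9, Theorem 15] has order $1-q$. Eisenstat and Walker[11] allow forcing terms that approach 1, but they impose a decrease of $\|f\|$ at every step.

In this paper we ask which forcing sequences the unmodified method tolerates, and how large its convergence ball is. Put

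$$q_k=\omega_2+\nu_k\omega_1,\qquad \Pi_0=1,\qquad \Pi_k=q_0q_1\cdots q_{k-1}, \tag{5}$$

and let $\rho$ be the modulus of smoothness of the dual norm. For both cases, every norm and $N\ge2$, we prove the following.

(a) Under the Lipschitz conditions of Ref.[4], the method converges locally if $\inf q_k>0$ and $\sum\Pi_k<\infty$. The forcing terms may exceed 1 infinitely often.

(b) If $f''$ is Lipschitz continuous, $\nu_k\le\nu$ and $q<1$, there is an explicit radius expressed through $\rho$. For fixed $\omega_2\in(0,1)$ and $\omega_1=1+\omega_2$ it has order $\rho^{-1}(1-q)$. If the norm is strictly convex, this exceeds $1-q$ by a factor that tends to infinity as $q\to1$.

(c) If $f''$ is Lipschitz continuous, $\omega_2>0$, $\omega_1=1+\omega_2$ and $q_k\le1$, the weaker condition $\sum\rho(\Pi_k)<\infty$ suffices.

For $\omega_1=1+\omega_2$ all three results are sharp in every norm. The two series conditions are necessary for their classes of equations, and the radius in (b) is optimal up to an absolute factor.

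Result (a) follows from an elementary Riccati-type comparison. Results (b) and (c) rest on the fact that, for $\omega_2>0$ and a strictly convex norm, a step which barely reduces the error must almost reverse it. The quadratic terms of consecutive steps then nearly cancel. For a single smooth map this cancellation is familiar from the period-doubling normal form[12]. Here $A_k$ and the inner errors vary arbitrarily. We measure progress by the length of the Newton correction, as Deuflhard[13] does, and we use classical facts about $\rho$ from Refs.[14-16].

Section 2 recalls the earlier theorem for inexact Newton-like methods and proves two new ones. Section 3 relates these methods to Newton-like-iterative methods in both directions. Section 4 contains the resulting convergence theorem and its converse.

Throughout, $N\ge2$ and $\|\cdot\|$ is an arbitrary norm on $R^N$. Linear maps, functionals and multilinear maps carry the induced norms, and $S(x,r)$ is the open ball. We write

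$$e_k=x_k-x^*,\qquad t_k=\|e_k\|,\qquad v(x)=J(x)^{-1}f(x),\qquad v_k=v(x_k).$$

The iteration stops if $x_k=x^*$.

## 2 Inexact Newton-like methods

By the *Lipschitz hypothesis* we mean that $f$ is continuously differentiable on $S(x^*,r)$, that $0<\lambda r<1$, and that on this ball

$$\|f'(x^*)^{-1}(f'(y)-f'(x))\|\le\lambda\|y-x\|\quad\text{in case I}, \tag{6}$$

$$\|f'(x^*)^{-1}f'(x)-I\|\le\lambda\|x-x^*\|\quad\text{in case II}. \tag{7}$$

Taylor's formula and the Banach lemma then give

$$\|v(x)-(x-x^*)\|\le\Lambda\|x-x^*\|^2, \tag{8}$$

with $\Lambda=\lambda/(2(1-\lambda r))$ in case I and $\Lambda=\lambda/2$ in case II. In this notation the earlier result reads as follows.

**Theorem 2.1**[4,8] Assume the Lipschitz hypothesis and Eqs.(3) and (4). If $\nu_k\le\nu<1$ and $\omega_2+\nu\omega_1+(1+\nu)\omega_1\Lambda r\le1$, then $\{x_k\}$ converges linearly to $x^*$ for every $x_0\in S(x^*,r)$.

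Our proofs use Eqs.(3) and (4) only through one decomposition. Put $a_k=A_k^{-1}f(x_k)-v_k$ and $b_k=-s_k-A_k^{-1}f(x_k)$. Then

$$\begin{gathered}e_{k+1}=e_k-v_k-w_k,\qquad w_k=a_k+b_k,\\ \|a_k\|\le\omega_2\|v_k\|,\qquad\|v_k+a_k\|\le\omega_1\|v_k\|,\qquad\|b_k\|\le\nu_k\|v_k+a_k\|.\end{gathered} \tag{9}$$

In particular, $\|w_k\|\le q_k\|v_k\|$. We first remove the uniform bound on the forcing terms.

**Theorem 2.2** Assume the Lipschitz hypothesis and Eqs.(3) and (4). Suppose that $\underline q=\inf q_k>0$, which is automatic if $\omega_2>0$, and that $\Sigma=\sum_{k\ge0}\Pi_k<\infty$. Put $\Lambda'=(1+1/\underline q)\Lambda$. If $t_0<\min\{r,1/\Lambda'\}/(2\Sigma)$, then all iterates lie in $S(x^*,r)$ and $t_k\le2\Pi_kt_0\to0$.

**Proof** If $t_k<r$, Eqs.(8) and (9) give

$$t_{k+1}\le q_kt_k+(1+q_k)\Lambda t_k^2\le q_kt_k(1+\Lambda't_k).$$

Hence $\Pi_{k+1}/t_{k+1}\ge\Pi_k/t_k-\Lambda'\Pi_k$. By induction, $\Pi_k/t_k\ge1/t_0-\Lambda'\Sigma\ge1/(2t_0)$, and so $t_k\le2\Pi_kt_0<r$. ∎

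We now consider smoother equations. The *smoothness hypothesis* is that, for some $\gamma>0$, the map $v$ is defined on $S(x^*,1/\gamma)$ and there is a symmetric bilinear map $Q$ with

$$\|Q\|\le\gamma,\qquad\|v(x^*+e)-e-Q(e,e)\|\le\gamma^2\|e\|^3\quad\text{for }\|e\|<1/\gamma. \tag{10}$$

This condition is affine invariant. By Taylor's formula it holds for some $\gamma$ whenever $f''$ is Lipschitz continuous near $x^*$. One takes $Q=\mp\frac12f'(x^*)^{-1}f''(x^*)$, with the upper sign in case I.

The norm enters through the following functions. For $u,u'$ in the closed unit ball put $c(u,u')=2-\|u+u'\|$. For $\kappa,s\ge0$ define

$$\Phi_\kappa(s)=\tfrac12\max_{\|u\|,\|u'\|\le1}\{s\|u-u'\|-\kappa\,c(u,u')\},\qquad\rho=\Phi_1. \tag{11}$$

By convexity the maximum is attained at unit vectors. We have $\Phi_0(s)=s$ and $\Phi_\kappa(s)=\kappa\rho(s/\kappa)$ for $\kappa>0$. Moreover, $\Phi_\kappa(s)$ is convex in $s$, vanishes at $s=0$, and is nonincreasing in $\kappa$.

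By Lindenstrauss' duality formula, $\rho$ is the modulus of smoothness of the dual norm. We use these known facts; see Refs.[14,16] and Ref.[15, Section 1.e].

- $\rho(s)\ge\sqrt{1+s^2}-1$, with equality for the Euclidean norm.
- The ratio $\rho(2s)/\rho(s)$ is bounded as $s\to0$.
- $\rho(s)=o(s)$ as $s\to0$ if and only if the norm is strictly convex.
- For the $l^p$ norm, $\rho(s)$ has exact order $s^\beta$ as $s\to0$, where $\beta=\min\{2,p/(p-1)\}$ for $1<p<\infty$, and $\beta=1$ for $p=1,\infty$.

The first fact shows that $\Phi_\kappa$ is strictly increasing. Together with the choice $u'=-u$ in Eq.(11), it gives

$$s-\kappa\le\Phi_\kappa(s)\le s,\qquad\text{and}\qquad\Phi_\kappa(s)\ge s^2\quad\text{if }\kappa\le\tfrac14,\ s\le\tfrac12. \tag{12}$$

For $\|u\|,\|u'\|\le1$ and $\alpha,\alpha'\ge0$, the definition and the triangle inequality yield

$$s\|u-u'\|\le\kappa\,c(u,u')+2\Phi_\kappa(s),\qquad\min\{\alpha,\alpha'\}\,c(u,u')\le\alpha+\alpha'-\|\alpha u+\alpha'u'\|. \tag{13}$$

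Put $\sigma=1+\omega_2-\omega_1\ge0$. The next lemma controls the direction of $w_k$ when its length is nearly maximal.

**Lemma 2.3** Let $\|v\|=1$ and $w=a+b$, where $\|a\|\le\omega_2$, $\|v+a\|\le\omega_1$ and $\|b\|\le\nu\|v+a\|$. Suppose $q=\omega_2+\nu\omega_1\le1$, and put $\kappa=\nu\omega_1\omega_2$. Then for all $s\ge0$,

$$s\|w-qv\|\le2(q-\|w\|)+\sigma+4\Phi_\kappa(s). \tag{14}$$

**Proof** If $\kappa=0$, the left side is at most $2s=2\Phi_0(s)$. Otherwise put $\mu=\nu\omega_1$ and $\Delta=q-\|w\|$, and write $a=\omega_2y$, $b=\mu y'$ with $\|y\|,\|y'\|\le1$. By Eq.(13),

$$\kappa\,c(y,y')\le\min\{\omega_2,\mu\}\,c(y,y')\le\Delta.$$

From $\|w\|\le\omega_2+\nu\|v+a\|$ we get $\omega_1-\|v+a\|\le\Delta/\nu$. Eq.(13) therefore also gives

$$\omega_2\,c(v,y)\le1+\omega_2-\|v+a\|\le\sigma+\Delta/\nu,$$

so that $\kappa\,c(v,y)\le\sigma+\omega_1\Delta$. Since $w-qv=q(y-v)+\mu(y'-y)$, the first inequality in Eq.(13) yields

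$$s\|w-qv\|\le(\omega_1+\mu)\Delta+\sigma+4\Phi_\kappa(s).$$

Finally, $\omega_1+\mu\le1+q\le2$. ∎

**Theorem 2.4** Assume the smoothness hypothesis and Eqs.(3) and (4).

(i) Let $\nu_k\le\nu$ and $q=\omega_2+\nu\omega_1<1$. Define $R$ by

$$\Phi_\kappa(R)=1-q,\qquad\kappa=\nu\omega_1\omega_2\,\frac{1-q}{1-q+\sigma}. \tag{15}$$

If $t_0\le R/(52\gamma)$, then $t_k\le\frac87\left(\frac{3+q}4\right)^kt_0$ and $\limsup t_{k+1}/t_k\le q$.

(ii) Let $\omega_2>0$, $\omega_1=1+\omega_2$, $q_k\le1$ and $\sum\rho(\Pi_k)<\infty$. Choose $R'\in(0,1]$ with $\sum\rho(R'\Pi_k)\le1$, which is possible by convexity. If $t_0\le\omega_2(1-\omega_2)R'/(110\gamma)$, then $t_k\le3\Pi_kt_0\to0$.

**Proof** Multiplying the norm by $\gamma$, we may assume $\gamma=1$. Put $z_k=\|v_k\|$ and $G_k=v_k-e_k$. Consider a step with $t_k\le1/16$ and $q_k\le1$. Eq.(10) gives $\|G_k\|\le\frac{17}{16}t_k^2\le t_k/15$. Since $e_{k+1}=-G_k-w_k$, we obtain

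$$\tfrac{14}{15}t_k\le z_k\le\tfrac{16}{15}t_k,\qquad t_{k+1}\le\tfrac{15}{14}z_k. \tag{16}$$

Furthermore, $v_{k+1}=-w_k+G_{k+1}-G_k$. By the symmetry of $Q$,

$$Q(e_{k+1},e_{k+1})-Q(e_k,e_k)=-Q(v_k+w_k,\ v_k-w_k-2G_k).$$

It follows that

$$\begin{aligned}z_{k+1}&\le\|w_k\|+2z_k\|v_k-w_k\|+4z_k\|G_k\|+t_k^3+t_{k+1}^3\\&\le\|w_k\|+2z_k\|w_k-q_kv_k\|+2(1-q_k)z_k^2+8z_k^3.\end{aligned}$$

Let $0<\varepsilon\le1$ and $\kappa_k=\nu_k\omega_1\omega_2\le q_k^2/4$. Apply Lemma 2.3 to $v_k/z_k$ and $w_k/z_k$ with $s=4z_k/\varepsilon$, and multiply by $\varepsilon/2$. This gives

$$2\|w_k-q_kv_k\|\le q_k-\frac{\|w_k\|}{z_k}+\frac{\varepsilon\sigma}2+2\Phi_{\varepsilon\kappa_k}(4z_k).$$

By Eq.(12), $8z_k^2\le\frac12\Phi_{\varepsilon\kappa_k}(4z_k)$. Therefore

$$\frac{z_{k+1}}{z_k}\le q_k+2(1-q_k)z_k+\frac{\varepsilon\sigma}2+\frac52\Phi_{\varepsilon\kappa_k}(4z_k). \tag{17}$$

(i) We may take $\nu_k=\nu$. Choose $\varepsilon=(1-q)/(1-q+\sigma)$, so that $\varepsilon\sigma\le1-q$ and $\varepsilon\kappa_k=\kappa$. By Eq.(12), $R\le1-q+\kappa\le1$. By Eq.(16), $z_0\le R/48$.

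If $t_k\le1/16$ and $z_k\le R/48$, convexity gives $\Phi_\kappa(4z_k)\le(1-q)/12$. Eq.(17) then yields

$$\frac{z_{k+1}}{z_k}\le q+\left(\frac1{24}+\frac12+\frac5{24}\right)(1-q)=\frac{3+q}4,$$

and Eq.(16) gives $t_{k+1}\le1/16$. Induction and Eq.(16) prove the error bound. The last assertion follows from $t_{k+1}\le qz_k+\|G_k\|$.

(ii) Here $\sigma=0$, and we take $\varepsilon=1$. Put $\bar\kappa=\omega_2(1-\omega_2)/2$. For each $k$, either $\kappa_k\ge\bar\kappa$ or $1-q_k\ge(1-\omega_2)/2$. In both cases

$$\Phi_{\kappa_k}(s)\le\Phi_{\bar\kappa}(s)+\frac{2s(1-q_k)}{1-\omega_2}.$$

Since $q_k\ge\omega_2$, Eq.(17) implies

$$z_{k+1}\le q_kz_k\exp\left(\frac{11}{\bar\kappa}(1-q_k)z_k+\frac54\,\rho\Big(\frac{4z_k}{\bar\kappa}\Big)\right).$$

We have $z_0\le\bar\kappa R'/50$ and $\sum(1-q_j)\Pi_j\le1$. Suppose $t_j\le1/16$ and $z_j\le2\Pi_jz_0$ for all $j\le k$. Then the exponents for $j\le k$ add up to at most

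$$\frac{22}{50}+\frac54\cdot\frac8{50}\sum_j\rho(R'\Pi_j)\le0.64<\log2.$$

Hence $z_{k+1}\le2\Pi_{k+1}z_0$, and $t_{k+1}\le1/16$ by Eq.(16). This closes the induction, and Eq.(16) gives $t_k\le3\Pi_kt_0$. ∎

## 3 Newton-like-iterative methods

Let $A_k=B_k-C_k$ with $B_k$ invertible, and put $H_k=B_k^{-1}C_k$. Starting from a vector $s_k^0$, the Newton-like-iterative method computes

$$B_ks_k^{j+1}=C_ks_k^j-f(x_k),\quad j=0,\cdots,M_k-1,\qquad x_{k+1}=x_k+s_k^{M_k}. \tag{18}$$

Each sweep multiplies $s_k^j+A_k^{-1}f(x_k)$ by $H_k$. Thus, as observed in Ref.[4], Eq.(3) holds whenever

$$\|H_k^{M_k}\|\,\|s_k^0+A_k^{-1}f(x_k)\|\le\nu_k\|A_k^{-1}f(x_k)\|. \tag{19}$$

To prove sharpness we also need the opposite direction. Every $H_k$ with $I-H_k$ invertible comes from a splitting, namely $B_k=A_k(I-H_k)^{-1}$. One sweep from $s_k^0=0$ then produces the step $-(I-H_k)A_k^{-1}f(x_k)$.

Now let $\omega_1=1+\omega_2$, $\nu_k<1$ and $v_k\ne0$. Call a move from $x_k$ to $x_{k+1}$ *admissible* if $w_k=x_k-v_k-x_{k+1}$ can be written as $a+b$ with

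$$\|a\|\le\omega_2\|v_k\|,\qquad\|b\|\le\nu_k\|v_k+a\|.$$

By the Hahn–Banach theorem there are maps $E$ and $H_k$ of rank at most one such that

$$Ev_k=a,\qquad\|E\|\le\omega_2,\qquad H_k(v_k+a)=-b,\qquad\|H_k\|\le\nu_k.$$

With $A_k=J(x_k)(I+E)^{-1}$, one sweep from zero gives the step $-v_k-w_k$. Every admissible move is therefore a Newton-like-iterative step satisfying Eqs.(4) and (19).

## 4 Convergence theorems and corollaries

By a *run* we mean a sequence generated by Eq.(18) subject to Eqs.(4) and (19). The main result consists of the next theorem and its converse.

**Theorem 4.1** The following hold for every run, in case I and in case II.

(a) Assume the Lipschitz hypothesis, $\inf q_k>0$ and $\Sigma=\sum\Pi_k<\infty$. If $t_0<\min\{r,1/\Lambda'\}/(2\Sigma)$, with $\Lambda'$ as in Theorem 2.2, then $t_k\le2\Pi_kt_0\to0$.

(b) Assume the smoothness hypothesis, $\nu_k\le\nu$ and $q=\omega_2+\nu\omega_1<1$. If $t_0\le R/(52\gamma)$, with $R$ given by Eq.(15), then $t_k\le\frac87\left(\frac{3+q}4\right)^kt_0$ and $\limsup t_{k+1}/t_k\le q$.

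(c) Assume the smoothness hypothesis, $\omega_2>0$, $\omega_1=1+\omega_2$, $q_k\le1$ and $\sum\rho(\Pi_k)<\infty$. If $t_0\le\omega_2(1-\omega_2)R'/(110\gamma)$, with $R'$ as in Theorem 2.4, then $t_k\le3\Pi_kt_0\to0$.

**Proof** By Section 3 a run satisfies Eq.(3), so Theorems 2.2 and 2.4 apply. ∎

Compared with Ref.[4], parts (a) and (c) dispense with $\sup q_k<1$. In part (b) we always have $R\ge1-q$, and for the Euclidean norm

$$R=\sqrt{(1-q)(1-q+2\kappa)}.$$

The numerical constants have not been optimized, so away from the threshold $q=1$ the ball of Theorem 2.1 may be the larger one. The series conditions and the order of the radius cannot be improved, in the following sense.

**Theorem 4.2** The following hold in case I and in case II, with $x^*=0$, $M_k=1$ and $s_k^0=0$.

(a) Let $\omega_1=1+\omega_2$ and let the norm be arbitrary, or let $1-\omega_2<\omega_1\le1+\omega_2$ and let $R^N$ be the Euclidean plane. There are a constant $K$ and a map $f$ satisfying the Lipschitz hypothesis on $D=S(0,r)$ with the following property. For every forcing sequence with $q_k>0$ and every $t_0\in(K/\Sigma,r)$, some run with $\|x_0\|=t_0$ leaves $D$. Here $K/\Sigma=0$ if $\Sigma=\infty$.

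(b) Let $\omega_1=1+\omega_2$, $\nu_k=\nu$, $q<1$ and $R<1/128$. For every norm and every $\gamma>0$, there is an analytic $f$ satisfying the smoothness hypothesis for which some run has period two and $t_k=128R/\gamma$.

(c) Let $\omega_2>0$, $\omega_1=1+\omega_2$, $q_k\le1$ and $\sum\rho(\Pi_k)=\infty$, the norm being arbitrary. There is an analytic $f$ with $f(0)=0$ and $f'(0)=I$ that has runs which start arbitrarily near $0$ and do not converge to $0$.

If $R\ge1/128$, the ball in Theorem 4.1(b) is already within an absolute factor of $S(x^*,1/\gamma)$, outside which nothing is assumed.

**Proof of (a)** It suffices to construct runs with

$$t_{k+1}\ge q_kt_k(1+\alpha t_k)\quad\text{whenever }t_k<r, \tag{20}$$

where $\alpha>0$ and $r\le1/\alpha$ do not depend on $\{\nu_k\}$. Indeed, Eq.(20) gives $\Pi_{k+1}/t_{k+1}\le\Pi_k/t_k-\alpha\Pi_k/2$. A run that stays in $D$ must then have $\Sigma\le2/(\alpha t_0)$. Below, upper signs refer to case I.

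Let $\omega_1=1+\omega_2$. Choose a vector $u$ and a functional $\ell$ with $\ell(u)=\|u\|=\|\ell\|=1$, and put

$$f(x)=x\mp\ell(x)|\ell(x)|u,\qquad r=\tfrac14,\qquad A_k=J(x_k)/\omega_1,\qquad H_k=-\nu_kI.$$

On the line spanned by $u$ we have $v(x)=(1+\tau)x$ with $\tau\ge\|x\|$, and $x_{k+1}=x_k-(1+q_k)v_k$. So Eq.(20) holds with $\alpha=1$.

In the Euclidean case identify the plane with $\mathbb C$. Choose $g$ with $|g|=\omega_1$ and $|1-g|=\omega_2$, and put $\chi=\omega_2g/(\omega_1(1-g))$. Then $|\chi|=1$, and $\chi\ne1$ because $\omega_1+\omega_2>1$. Take

$$f(x)=x\mp(1-\bar\chi)x|x|,\qquad A_k=J(x_k)g^{-1},\qquad H_k=\nu_k\bar\chi.$$

The derivative of $f$ is Lipschitz continuous, and $v(x)=x\big(1+(1-\bar\chi)|x|+O(|x|^2)\big)$. Hence

$$x_{k+1}=\frac{1-g}{\omega_2}\,x_k\Big[q_k+\omega_1(\nu_k-\chi)\big((1-\bar\chi)t_k+O(t_k^2)\big)\Big].$$

The real part of $(\nu_k-\chi)(1-\bar\chi)$ is $(1+\nu_k)(1-\operatorname{Re}\chi)$. Also $|\nu_k-\chi|\le1+\nu_k$ and $\omega_1(1+\nu_k)\ge\min\{1,\omega_1\}q_k$. Eq.(20) follows for small $r$.

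**Proof of (b)** By scaling, let $\gamma=1$. Write $\omega=\omega_2$ and $t=128R<1$. We first find unit vectors $u_1,u_2$ and norm-one functionals $\varphi_1,\varphi_2,\ell$ with $\varphi_i(u_i)=1$ such that, for $\alpha_1=\ell(u_1)$ and $\alpha_2=-\ell(u_2)$,

$$\|u_1-u_2\|\le1,\qquad1-q+\kappa\big(1-\varphi_i(u_{3-i})\big)\le\alpha_it/4,\quad i=1,2. \tag{21}$$

Let the unit vectors $\bar u\pm\xi$ attain $\Phi_\kappa(R)$. With $\theta=\|\xi\|\in(0,1]$ and $\delta=1-\|\bar u\|$, we have $R\theta=1-q+\kappa\delta$.

Suppose $\delta>\theta/4$, so that $R\ge1-q+\kappa/4$. Take any unit vectors with $\|u_1-u_2\|=1$. Then $\varphi_i(u_{3-i})\ge0$. For $0\le h\le1$,

$$\|hu_1-(1-h)u_2\|\ge\max\{|2h-1|,\ \tfrac12-|2h-1|\}\ge\tfrac14.$$

Separating this segment from $S(0,1/4)$ gives $\ell$ with $\alpha_i\ge1/4$, and Eq.(21) holds.

Suppose instead $\delta\le\theta/4$. Let $u_1,u_2$ be the normalizations of $\bar u\pm\xi/6$. Then $\|u_1-u_2\|\le2(\theta/3)/\|\bar u\|\le8/9$. The identities

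$$\bar u=\tfrac67(\bar u+\xi/6)+\tfrac17(\bar u-\xi),\qquad\bar u+\xi/6=\tfrac57(\bar u-\xi/6)+\tfrac27(\bar u+\xi)$$

give first $\|\bar u+\xi/6\|\ge1-7\delta/6$ and then $\varphi_1(\bar u-\xi/6)\ge1-2\delta>0$. Hence $\varphi_1(u_2)\ge1-2\delta$, and likewise $\varphi_2(u_1)\ge1-2\delta$.

If $\xi=h\bar u+\zeta$ with $h$ real, then $(1+|h|)\|\bar u\|-\|\zeta\|\le1$, and so $\theta\le\delta+2\|\zeta\|$. The distance from $\xi$ to the line spanned by $\bar u$ is thus at least $3\theta/8$. Choose $\ell$ with $\ell(\bar u)=0$ and $\ell(\xi)\ge3\theta/8$. Then $\alpha_i\ge\theta/16$, so $\alpha_it/4\ge2R\theta$, and Eq.(21) holds again.

Now take $f(x)=x/(1+\ell(x))$ in case I and $f(x)=(1+\ell(x))x$ in case II. In both cases $v(x)=(1+\ell(x))x$, so Eq.(10) holds with $\gamma=1$. Consider the move from $tu_1$ to $-tu_2$, and put $\tau=\alpha_1t\in(0,1)$. For this move,

$$v=t(1+\tau)u_1,\qquad w=t(u_2-\tau u_1),\qquad\|w\|\le t(1-\tau+\tau\|u_2-u_1\|)\le t.$$

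If $\omega(1+\tau)\ge1$, take $a=w$ and $b=0$. Otherwise take $a=\omega(1+\tau)w$ and $b=w-a$. Then $\|a\|\le\omega\|v\|$. By Eq.(21) and $\nu\omega\le\kappa\le1/4$,

$$\frac{\nu\|v+a\|}{\|v\|}\ge\nu\big(1+\omega\varphi_1(u_2)-\omega\tau\big)\ge1-\omega-\frac\tau2\ge\frac1{1+\tau}-\omega\ge\frac{\|b\|}{\|v\|}.$$

The move is therefore admissible. The same computation with $\tau=\alpha_2t$ applies to the move from $-tu_2$ back to $tu_1$.

**Proof of (c)** If $\Pi_k\not\to0$, take $f(x)=x$ and $w_k=q_kv_k$, which gives $t_k=\Pi_kt_0$. Assume from now on that $\Pi_k\to0$. Write $\omega=\omega_2$ and $\eta=\omega/200$, and note that $\nu_k<1$.

*Step 1. Runs with prescribed directions.* For a norm-one functional $\ell$, the map $X(y)=(1-\ell(y))y$ is an analytic diffeomorphism of $S(0,1/2)$ onto its image. Define $f(X(y))=\exp(-2\ell(y))\,y$ in case I and $f(X(y))=y$ in case II. Then $v(X(y))=y$. In case I this follows by differentiating in the direction $y$.

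Let $u_k$ be unit vectors, and put

$$\theta_k=\|u_k-u_{k+1}\|,\qquad c_k=c(u_k,u_{k+1})\le\theta_k,\qquad g_k=(-1)^k\ell(u_k-u_{k+1}).$$

Suppose $|\ell(u_k)|\le\eta$ and $\theta_k\le\eta$ for all $k$. For $0<z_0\le\eta$ define

$$m_k=q_k-2c_k-z_k(1-q_k+\theta_k/9-g_k),\qquad z_{k+1}=\min\{\eta,\ m_kz_k\}. \tag{22}$$

Then $\omega/2\le m_k\le2$ and $|z_{k+1}-z_k|\le2z_k(1-q_k+c_k+\theta_k)$. We claim that $x_k=X((-1)^kz_ku_k)$ is a run. Substitution gives $(-1)^kw_k=hu_{k+1}+\zeta$, where $h=z_{k+1}-g_kz_k^2\ge0$ and

$$(-1)^k\zeta=z_k^2\,\ell(u_k)(u_{k+1}-u_k)+(z_{k+1}^2-z_k^2)\,\ell(u_{k+1})u_{k+1}.$$

Thus $\|\zeta\|\le7\eta z_k^2(1-q_k+c_k+\theta_k)\le\omega z_k$. Since $21\eta\le1/9$, Eq.(22) yields

$$h+3\|\zeta\|\le z_k(q_k-c_k).$$

If $h+\|\zeta\|\le\omega z_k$, take $a=w_k$ and $b=0$. Otherwise take $(-1)^ka=(\omega z_k-\|\zeta\|)u_{k+1}+\zeta$ and $b=w_k-a$. Then $\|a\|\le\omega z_k$. Since $\|u_k+\omega u_{k+1}\|\ge1+\omega-c_k$,

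$$\|b\|=h-\omega z_k+\|\zeta\|\le\nu_k\big[z_k(1+\omega-c_k)-2\|\zeta\|\big]\le\nu_k\|v_k+a\|.$$

All moves are therefore admissible.

*Step 2. Choice of the directions.* Put $\overline W=2/z_0+12/\omega$. We shall choose $\ell$ from a finite set independent of $z_0$, vectors $u_k$ as in Step 1, and a set $Z$ of indices such that

$$g_k\ge\theta_k/3\quad\text{and}\quad18\overline Wc_k\le\Pi_k\theta_k\qquad\text{for }k\in Z, \tag{23}$$

$$\sum_{k\in Z}\Pi_k\theta_k=\infty,\qquad\sum_{k\notin Z}c_k\le\frac\omega8,\qquad\sum_{k\notin Z}\Pi_k\theta_k\le1. \tag{24}$$

The sets $I_j=\{k:2^{-j-1}<\Pi_k\le2^{-j}\}$ are consecutive finite blocks. Let $n_j$ be the size of $I_j$. For all large $j$ there are unit vectors $p_j,p_j'$, at distance $d_j\le\eta/8$, with

$$36\overline W\,c(p_j,p_j')\le2^{-j}d_j,\qquad\sum_jn_j2^{-j}d_j=\infty. \tag{25}$$

If the unit sphere contains a segment, take the ends of one fixed short segment and use $\rho(s)\le s$. Otherwise take a pair attaining $\rho(\varepsilon_j)$, where $\varepsilon_j=2^{-j}/(36\overline W)$. Then $\varepsilon_jd_j=c(p_j,p_j')+2\rho(\varepsilon_j)$. Strict convexity and compactness give $d_j\to0$, and the doubling property of $\rho$ gives $\sum n_j\rho(\varepsilon_j)=\infty$. This proves Eq.(25).

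The distance from $p_j$ to the line spanned by $p_j'$ is at least $\frac12\min_\pm\|p_j\pm p_j'\|=d_j/2$. So there are norm-one functionals $\ell_j$ with $\ell_j(p_j')=0$ and $\ell_j(p_j)\ge d_j/2$.

Fix finite $\eta/8$-nets of the unit sphere and of the dual unit sphere. For some net points $u_0$ and $\ell$, the series in Eq.(25) still diverges over the set $T$ of those $j$ with $\|p_j'-u_0\|\le\eta/8$ and $\|\ell_j-\ell\|\le\eta/8$. Remove from $T$ all $j$ with $n_j<2^{j/2}$, whose total contribution is finite. After removing finitely many more, we have $\sum_{j\in T}1/\lfloor n_j/2\rfloor\le\omega/8$.

Starting from $u_0$, set $u_{k+1}=u_k$ unless $k\in I_j$ for some $j\in T$. Divide each such block into its first $n=\lfloor n_j/2\rfloor$ steps and the remaining steps.

- The remaining steps belong to $Z$. During them the direction is $p_j$ at even indices and $p_j'$ at odd indices.
- The first $n$ steps lead from the current direction to the required one of $p_j,p_j'$. They pass through the normalizations of equally spaced points $y_0,\cdots,y_n$ on the joining segment.

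All $u_k$ lie within $\eta/2$ of $u_0$, and $|\ell(u_0)|\le\eta/4$. The assumptions of Step 1 therefore hold. For $k\in Z\cap I_j$ we have $g_k=\ell(p_j-p_j')\ge(1/2-\eta/8)d_j$. Eq.(23) and the first part of Eq.(24) now follow from Eq.(25).

Each joining segment has length at most $\eta/2$, and its points have norm at least $1/2$. The $\theta_k$ along it add up to at most $2\eta$, which gives the last part of Eq.(24). By Eq.(13), the $c_k$ along it add up to at most

$$2\sum_{i=0}^{n-1}\left(\|y_i\|+\|y_{i+1}\|-2\Big\|\frac{y_i+y_{i+1}}2\Big\|\right).$$

The summands are among the second differences of the norm on the grid formed by the $y_i$ and their midpoints. All second differences on this grid are nonnegative, and their sum telescopes to at most $\eta/(2n)$. So the displayed quantity is at most $1/n$, and Eq.(24) is proved.

*Step 3. Failure of convergence.* Put $W_k=\Pi_k/z_k>0$. If $z_{k+1}=\eta$, then $W_{k+1}\le W_k$. Otherwise Eq.(22) gives

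$$m_k(W_{k+1}-W_k)=2c_kW_k+\Pi_k-\Pi_{k+1}+\Pi_k(\theta_k/9-g_k).$$

In this second case, provided that $W_k\le\overline W$, Eq.(23) yields

$$W_{k+1}-W_k\le\frac2\omega(\Pi_k-\Pi_{k+1})+\begin{cases}-\Pi_k\theta_k/18,&k\in Z,\\ (4/\omega)(\overline Wc_k+\Pi_k\theta_k),&k\notin Z.\end{cases}$$

By Eq.(24), the positive terms add up to at most $\overline W/2+6/\omega=\overline W-W_0$. Hence $W_k\le\overline W$ for all $k$, by induction.

If $z_k\to0$, the displayed estimate holds for all large $k$, and Eq.(24) forces $W_k\to-\infty$. This is impossible, so $x_k\not\to0$. Since $\ell$ ranges over a finite set, one $\ell$, and thus one $f$, serves for a sequence of values $z_0\to0$. ∎

For the usual norms the two theorems take a simple form.

**Corollary 4.3** Let $R^N$ carry the $l^p$ norm, and put $\beta=\min\{2,p/(p-1)\}$ for $1<p<\infty$ and $\beta=1$ for $p=1,\infty$. Fix $\omega_2\in(0,1)$ and $\omega_1=1+\omega_2$. Consider the runs with $s_k^0=0$ and $\|H_k^{M_k}\|\le\nu_k$, for all $f$ satisfying the smoothness hypothesis.

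(i) For $\nu_k=\nu$ and given $\gamma$, the largest radius that guarantees convergence has exact order $(1-q)^{1/\beta}/\gamma$ as $q\uparrow1$.

(ii) If $q_k\le1$, local convergence is guaranteed if and only if $\sum\Pi_k^\beta<\infty$.

**Proof** We have $\kappa\to\omega_2(1-\omega_2)$ as $q\uparrow1$, and $\rho(s)$ has exact order $s^\beta$. Apply parts (b) and (c) of Theorems 4.1 and 4.2. ∎

For example, in this setting let $q_k=1-\alpha/k$ for large $k$. Under the Lipschitz hypothesis, convergence is guaranteed exactly when $\alpha>1$. For smooth equations in the Euclidean norm it is guaranteed exactly when $\alpha>1/2$. Theorem 2.1 applies for no value of $\alpha$.

**Remark** The gain in radius also holds under the assumptions of Ref.[9, Theorem 15]. There $f$ is analytic, with Smale's constant $\gamma_0=\sup_{n\ge2}\|F_n\|^{1/(n-1)}>0$, where $F_n=f'(x^*)^{-1}f^{(n)}(x^*)/n!$. Normalize $f'(x^*)=I$ and put $e=x-x^*$. In case I,

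$$f'(x)\big(v(x)-e+F_2(e,e)\big)=(f'(x)-I)F_2(e,e)-\sum_{n\ge3}(n-1)F_n(e,\cdots,e).$$

For $\gamma_0\|e\|\le1/5$ the right side has norm at most $\frac{45}8\gamma_0^2\|e\|^3$, and $\|f'(x)^{-1}\|\le16/7$. So Eq.(10) holds with $\gamma=5\gamma_0$, provided that $S(x^*,1/\gamma)\subseteq D$.

The scaled residual control of Ref.[9] implies that $a_k=-f'(x_k)^{-1}(A_ks_k+f(x_k))$ satisfies $\|a_k\|\le\vartheta\|v_k\|$, where $\vartheta<1$ is the tolerance used there. With $b_k=(A_k^{-1}f'(x_k)-I)(v_k+a_k)$, Eq.(9) then holds with $(\omega_1,\omega_2,\nu_k)$ replaced by $(1+\vartheta,\vartheta,\omega_2)$. The proof of Theorem 2.4(i) therefore applies with $q=\omega_2+\vartheta(1+\omega_2)$. For fixed $\omega_2\in(0,1)$ and $\omega_1=1+\omega_2$, it replaces the radius of order $(1-q)/\gamma_0$ in Ref.[9] by one of order $\rho^{-1}(1-q)/\gamma_0$.
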